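\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}

\newcommand{\Ordo}{\mathcal{O}}
\newcommand{\FPE}{\mathbf{FPE}}
\newcommand{\XE}{\mathbf{XE}}
\newcommand{\poly}{|I|^{\Ordo(1)}}

\title{A Short Proof for Allen's Interval Algebra with Bounded Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Eriksson and Lagerkvist proved that one can decide in $(2nk)^{2k}\cdot 2^n$
time, up to polynomial factors, whether a network of $n$ variables over
\textsc{Allen's interval algebra} has a solution in which every interval
overlaps fewer than $k$ others. We give a short proof of this theorem,
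including its counting version, with the better bound $(2en)^{2k}\cdot 2^n$,
where $e$ is Euler's number. The algorithm is ordinary backtracking with a cache.
The same paper states a $16^{kn}$ bound for \textsc{partially ordered time} of
effective width $k$, which we do not prove as stated. We show that its case
$k=2$ would give a single-exponential algorithm for unrestricted
\textsc{partially ordered time}, point out a gap in the published argument, and
prove the bound for a restricted notion of effective width.
\end{abstract}

\maketitle

\section{Introduction}

In qualitative temporal reasoning we are told how events may lie relative to
each other, and must decide whether some arrangement of the events agrees with
this information. The best-known formalism is \textsc{Allen's interval
algebra}~\cite{allen}, where events are intervals on a line. Dynamic
programming solves instances with $n$ intervals in $(1.0615n)^n$
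time~\cite{el21}, and even in $(cn/\log n)^n$ time for a constant
$c$~\cite{el23a}. (We omit polynomial factors in this section.) A $4^n$
algorithm is known for an NP-hard fragment, but no $2^{\Ordo(n)}$ algorithm is
known for the full algebra~\cite{lge26}.

Eriksson \& Lagerkvist~\cite{el22} approached such problems through a second
parameter $k$. They defined the class $\FPE$ by running times
$f(k)\cdot 2^{\Ordo(n)}$ and the class $\XE$ by running times $f(k)^n$, for
computable $f$. Their central example for $\FPE$ is that solutions in which
every interval overlaps fewer than $k$ others can be detected, and counted, in
$(2nk)^{2k}\cdot 2^n$ time. Their proof, the only one we know of, sweeps over
the line using a recurrence with four arguments: the finished intervals, the
ordered start-points of the open intervals, a vector of overlap counters, and
the unopened intervals. Each step closes one set of intervals and opens
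another. Soundness is shown by merging the orders met along a run into a
solution, and completeness by cutting a solution into a run.

How much of this machinery is needed? In Section~\ref{sec:allen} we show that
it suffices to add a cache to the obvious backtracking search, which inserts
one interval at a time and tests the result against the problem definition.
Every node of this search is a solution of a sub-instance, so there are no
half-placed intervals, no counters, and nothing to merge. The proof rests on
one observation. Among the intervals that a later interval could still overlap,
let $z$ be the one that starts first. Then the order of the points before $z$
no longer matters, and every interval reaching past the start of $z$ overlaps
$z$. The overlap bound for this single interval thus limits what we need to
remember, and we obtain the running time $(2en)^{2k}\cdot 2^n$.

The general techniques are not new. Indexing a table by the set of placed
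variables goes back to Bellman~\cite{bellman} and Held \& Karp~\cite{hk}, and
also accounts for the factor $2^n$ in~\cite{el22}. Identifying partial layouts
that end in the same way is the idea of Saxe's bandwidth
algorithm~\cite{saxe}. Whole intervals are placed in order of their
start-points in~\cite{el23a}, and one representative order per state is kept
in~\cite{lge26}. Our contribution is the choice of the cache key and its
analysis.

The other algorithmic theorem of~\cite{el22} says that \textsc{partially
ordered time} of effective width $k$ is solvable in $16^{kn}$ time. We do
\emph{not} prove this statement. In Section~\ref{sec:pot} we show that its case
$k=2$ implies a $2^{\Ordo(n)}$ algorithm for the unrestricted problem, for
which the best bound we know is $(0.2601n)^n$~\cite{el23b}. We then locate a
gap in the published argument, and prove the bound for a restricted notion of
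effective width. Section~\ref{sec:allen} is independent of this discussion.

\section{Preliminaries}

An instance $I=(V,C)$ consists of a set $V$ of $n$ variables and a set $C$ of
binary constraints. We write $|I|$ for its size and $I[X]$ for the sub-instance
induced by $X\subseteq V$.

In \textsc{Allen's interval algebra}, or CSP$(\mathcal{A})$, a variable $v$
stands for an interval with start-point $v^-$ and end-point $v^+>v^-$. The
\emph{relation} between two intervals records how the two points of one compare
with the two points of the other. There are thirteen possibilities, and a
constraint lists those that are allowed. Intervals $u$ and $v$ \emph{overlap}
if they share an interior point, i.e., if $u^-<v^+$ and $v^-<u^+$.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
$k$-CSP$(\mathcal{A})$

\textbf{Instance:} An instance $I=(V,C)$ of CSP$(\mathcal{A})$.

\textbf{Parameters:} $n=|V|$ and $k\geq 1$.

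\textbf{Question:} Does $I$ have a solution in which every interval overlaps
fewer than $k$ others?
\end{minipage}}
\end{center}

The overlap condition is vacuous for $k\geq n$, so we assume $k\leq n$. Only
the order of the points matters. As in~\cite{el22}, we therefore represent and
count solutions as \emph{ordered partitions}: the classes of equal points,
listed from left to right.

\begin{definition}
A \emph{model} of $X\subseteq V$ is an ordered partition of
$\{v^-,v^+\mid v\in X\}$, with $v^-<v^+$ for all $v\in X$, which satisfies
$I[X]$ and in which every interval overlaps fewer than $k$ others.
\end{definition}

\section{Allen's Interval Algebra}\label{sec:allen}

Our task is to count the models of $V$. The \emph{last} interval of a non-empty
model is the one with the largest start-point, where ties are broken by a fixed
order on $V$. Deleting it leaves a model, which we call the \emph{parent}.
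Hence the models of all subsets of $V$ form a tree rooted at the empty model.
The children of a model can be listed in polynomial time: try each unused
variable $v$ and each of the $\Ordo(n^2)$ ways to insert $v^-$ and $v^+$, into
old classes or as new ones, and keep the result if it is a model whose last
interval is $v$.

We search this tree and cache the results under the following key.

\begin{definition}
Let $M$ be a model of $X$ with largest start-point $t$. An interval is
\emph{live} if it ends strictly after $t$; in particular, the last interval is
live. The \emph{tail} of $M$ is the suffix of $M$ that begins with the class of
the earliest start-point of a live interval. The empty model has the empty
tail. The \emph{key} of $M$ consists of $X$ and the tail.
\end{definition}

\begin{example}
Let $k=3$ and take $a=(1,2)$, $b=(1,4)$, $c=(3,6)$, $z=(4,8)$ and $d=(7,9)$.
Then $t=7$, the live intervals are $z$ and $d$, and the tail is
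$(\{b^+,z^-\},\{c^+\},\{d^-\},\{z^+\},\{d^+\})$.
\end{example}

We need two facts: the key contains enough information, and there are few keys.

\begin{lemma}\label{lem:key}
If two models $M$ and $M'$ have the same key, then there is a key-preserving
bijection between their children.
\end{lemma}

\begin{proof}
We may assume that the models are non-empty. The class of $t$ and the live
intervals can be read off from the tail, so they are the same in both. A child
is obtained by inserting an interval $v$ with $v^-\geq t$, which takes place
within the tail. Make the same such insertion in $M$ and in $M'$.

Since $v^-\geq t$, the interval $v$ can only overlap live intervals. Whether
the result is a child thus depends only on the relations that involve $v$ or a
live interval: these decide whether $v$ is last, whether its constraints hold,
and all overlap counts that may have changed. Each of these intervals has both
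its points in the enlarged tail, and every point outside the tail precedes
every point inside it. Hence these relations are the same in the two results,
and one result is a child if and only if the other is.

Finally, a live interval of the child is either $v$ or was live before. The
tail of the child is therefore a suffix of the enlarged tail, and it is the
same suffix in both cases.
\end{proof}

\begin{lemma}\label{lem:count}
There are at most $(2en)^{2k}$ different tails.
\end{lemma}

\begin{proof}
Let $z$ be a live interval with the earliest start-point. Let $A$ be the set of
intervals that end after $z^-$, and $B$ the set of those that end exactly at
$z^-$ (for the empty tail, let $A=B=\emptyset$). No other interval has a point
in the tail. Every $u\in A$ satisfies $u^-\leq t<z^+$, so it is $z$ or overlaps
$z$. Hence $|A|\leq k$. The intervals in $B$ overlap each other, so
$|B|\leq k$.

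Each class of the tail contains a point of an interval in $A$, so there are at
most $2k$ classes. The tail is determined by $A$, $B$, and the positions
$0\leq i<j\leq 2k$ of the two points of each interval in $A$, where position
$0$ means ``before the tail''. Since $V$ has at most $(en/k)^k$ subsets of size
at most $k$,\footnote{For $1\leq k\leq n$ we have
$(k/n)^k\sum_{i\leq k}\binom{n}{i}\leq(1+k/n)^n\leq e^k$.}
the number of tails is at most $(en/k)^{2k}(2k)^{2k}=(2en)^{2k}$.
\end{proof}

\begin{theorem}\label{thm:main}
$k$-CSP$(\mathcal{A})$ can be solved, and its solutions counted, in
$(2en)^{2k}\cdot 2^n\cdot\poly$ time. In particular, it is solvable in
$(2nk)^{2k}\cdot 2^n\cdot\poly$ time and belongs to $\FPE$.
\end{theorem}

\begin{proof}
For a model $M$ of $X$, let $N(M)$ be the number of models of $V$ in the
subtree rooted at $M$. Then $N(M)=1$ if $X=V$, and otherwise $N(M)$ is the sum
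of $N$ over the children of $M$. By Lemma~\ref{lem:key} and induction on
$|V\setminus X|$, the value $N(M)$ depends only on the key of $M$.

Compute $N$ at the root recursively, storing each value under its key, and
expanding a model only if its key has no stored value. By
Lemma~\ref{lem:count} we expand at most $(2en)^{2k}\cdot 2^n$ models. Each
expansion takes polynomial time, since the keys can be kept in a trie and all
values are at most $(2n)^{2n}$.

The second bound follows since $e<k$ for $k\geq 3$, while for $k\leq 2$ the two
bounds differ by a constant factor. Membership in $\FPE$ follows from
$n^{2k}\leq(2k)!\,e^n$.
\end{proof}

The abstract of~\cite{el22} allows each interval to overlap $k$ others, rather
than fewer than $k$. Theorem~\ref{thm:main} covers this version too, since
replacing $k$ by $k+1$ costs only the polynomial factor $(2en)^2$.

\section{Partially Ordered Time}\label{sec:pot}

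In \textsc{partially ordered time} each constraint is a subset of
$\{<,>,\|,=\}$, where $\|$ denotes incomparability. A solution maps $V$ into a
partial order with at most $n$ elements so that all constraints hold. We
restate the parameter of~\cite{el22} as follows.

\begin{definition}\label{def:ew}
A \emph{split} of a finite partial order is a partition into parts $S_<$, $S_>$
and at most $k$ non-empty \emph{blocks} $S_1,S_2,\ldots$ (the \emph{waist}),
with at least two parts non-empty, such that
\begin{enumerate}
\item elements of different blocks are incomparable,
\item each element of $S_<$ is below all of some block, and each element of
$S_>$ is above all of some block, and
\item if $u\in S_<$ is below $v\in S_>$, then $u<S_i<v$ for some $i$.
\end{enumerate}
The order has \emph{effective width} $k$ if it can be broken into single
elements by splitting it and, recursively, its parts.
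\end{definition}

If empty blocks could serve as witnesses in (2) and (3), every finite order
would qualify. But even with non-empty blocks, asking for a solution of
effective width $2$ does not avoid the general problem.

\begin{proposition}\label{prop:pad}
If \textsc{partially ordered time} of effective width $2$ is solvable in
$c^n\cdot\poly$ time, then \textsc{partially ordered time} is solvable in
$c^{2n}\cdot\poly$ time.
\end{proposition}

\begin{proof}
Add $n$ unconstrained variables to $I$. Any solution of the new instance
restricts to a solution of $I$. Conversely, list the image of a solution of $I$
in a linear extension $p_1,\ldots,p_m$. For $i=2,\ldots,m$, add an element
$q_i$ lying above exactly $p_1,\ldots,p_{i-1},q_2,\ldots,q_{i-1}$ and below no
$p_j$. This is a partial order with fewer than $2n$ elements, and the new
variables may be mapped into it so that every $q_i$ is used. Let $P_i$ be its
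restriction to the elements of index at most $i$. For $i\geq 2$ the order $P_i$
has a split with blocks $\{p_i\}$ and $\{q_i\}$, with $S_<=P_{i-1}$, and with
$S_>=\emptyset$. Hence $P_m$ has effective width $2$.
\end{proof}

To see where the argument of~\cite{el22} fails, consider what its recursion
remembers. Each element $u$ carries a \emph{label} $(\lambda(u),\mu(u))$, a
pair of subsets of $\{1,\ldots,k\}$ describing its relation to the two
enclosing waists. Both sets are initially empty. A split replaces $\mu(u)$ by
$\{i\mid u<S_i\}$ for $u\in S_<$, replaces $\lambda(u)$ by $\{i\mid S_i<u\}$
for $u\in S_>$, and empties both sets for $u$ in the waist. Write
$u\preceq v$ if $\lambda(u)\subseteq\lambda(v)$ and $\mu(u)\supseteq\mu(v)$.
Within a part, transitivity permits $u\leq v$ only if $u\preceq v$. Overwriting
a label may erase such a restriction.

\begin{example}
The constraints $a<b$, $b<c$ and $a\,\|\,c$ are inconsistent. Add unconstrained
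variables $p$ and $q$. First choose the waist $\{c\},\{p\}$, with $a$, $b$ and
$q$ below $p$ and only $b$ below $c$. Then split $\{a,b,q\}$ by the waist
$\{q\}$, with $a$ and $b$ below $q$. Now $a$ and $b$ have the same label, so a
third split may set $a<b$. Each constraint holds when it is tested, and no
split conflicts with the labels it receives, but the result is not transitive.
\end{example}

We can recover the bound by excluding this loss in the definition. Primes refer
to the labels after a split.

\begin{definition}
A split of a labelled order is \emph{lossless} if
\begin{enumerate}
\item[(a)] an element outside the waist that is comparable to one member of a
block is comparable to all its members, and
\item[(b)] $u\preceq' v$ implies $u\preceq v$ whenever $u$ and $v$ lie in the
same part.
\end{enumerate}
An order has \emph{lossless effective width} $k$ if, starting from empty
labels, it can be broken into single elements by lossless splits.
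\end{definition}

Condition (a) is used in the proof in~\cite{el22}, though it is not part of the
definition there, and (b) is a further restriction. The algorithm below is the
recursion of~\cite{el22} with a test for (b) added.

\begin{theorem}\label{thm:pot}
One can decide in $16^{kn}\cdot\poly$ time whether an instance of
\textsc{partially ordered time} has a solution that maps $V$ onto an order of
lossless effective width $k$.
\end{theorem}

\begin{proof}
We view a surjective solution as a preorder on $V$, in which equivalent
variables form one element. Call a labelled set $U\subseteq V$ \emph{good} if
some preorder on $U$ satisfies $I[U]$, is contained in $\preceq$, and can be
broken into single elements by lossless splits starting from these labels. We
must decide whether $V$ with empty labels is good.

The preorder in which all of $U$ is equivalent is tested directly. Otherwise we
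guess the first split. Each variable is put in a block, or in $S_<$ together
with $\mu'$, or in $S_>$ together with $\lambda'$. These sets must be non-empty
sets of indices of blocks, and at least two parts must be non-empty. For
$u\in S_<$ and $v\in S_>$ the guess defines the \emph{cross relations}
\[
u<S_i \text{ if } i\in\mu'(u),\qquad
S_i<v \text{ if } i\in\lambda'(v),\qquad
u<v \text{ if } \mu'(u)\cap\lambda'(v)\neq\emptyset,
\]
with all other pairs from different parts incomparable. In a lossless split
these are the true relations. Indeed, by (2) a comparability in the opposite
direction would put a waist element strictly below or above a whole block,
which is impossible by (1), and the rest follows from (a) and (3).

Accept the guess if the cross relations satisfy the constraints, every cross
comparability lies in $\preceq$, (b) holds, and each non-empty part is good
with its new labels. The first split of a witness for $U$ is accepted, since by
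transitivity the restriction of the witness to each part is contained in
$\preceq'$.

Conversely, for an accepted guess, combine the cross relations with witnesses
for the parts. The result satisfies $I[U]$, and it is contained in $\preceq$ by
(b). For transitivity, let $u\leq v\leq w$, not all in one part. If the three
parts are distinct, then $v\in S_i$ for some $i\in\mu'(u)\cap\lambda'(w)$, so
$u<w$. Otherwise $v$ shares its part with $u$ or $w$. If this part is a block,
then $u<w$ since members of a block have the same cross relations. If it is
$S_<$, then it contains $u$ and $v$, and $\mu'(u)\supseteq\mu'(v)$ gives $u<w$.
The case $S_>$ is symmetric. We thus have a preorder, of which the guess is a
lossless split by construction, so $U$ is good.

Process the labelled sets in order of size. In a pair consisting of a labelled
set and a guess, each variable is either absent or has one of $4^k$ labels and
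one of at most $k+2(2^k-1)\leq 4^k-1$ roles. There are hence at most
$(1+4^k(4^k-1))^n\leq 16^{kn}$ pairs, each handled in polynomial time.
\end{proof}

\section{Concluding Remarks}

The bounded-overlap theorem of~\cite{el22} follows from backtracking and two
short facts about the tail of a model. We end with two questions.

\subsection*{Improving the dependence on $k$.}
The factor $n^{2k}$ in Theorem~\ref{thm:main} comes from naming the two sets
$A$ and $B$ of Lemma~\ref{lem:count}. Can it be lowered to $n^k$ while keeping
the factor $2^n$?

\subsection*{Effective width without restrictions.}
Theorem~\ref{thm:pot} puts the lossless variant of the problem in $\XE$. Does
the same hold under Definition~\ref{def:ew}? By Proposition~\ref{prop:pad}, a
positive answer would include a single-exponential algorithm for
\textsc{partially ordered time}.

\end{document}
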